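# Matching the Error Rates of the Bayes Classifier: Minimax Bounds by Numerical Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract** Clémençon and Vayatis showed, under a smoothness condition, that the false and true positive rates of a cost-sensitive empirical risk minimizer over a VC class containing the Bayes set approach those of the Bayes rule at rate $n^{-1/3}$. We determine how far this can be improved. We assume that the posterior probability $\eta(X)$ has a bounded density and that its distribution function has $m\ge2$ bounded derivatives around the cost of interest. We consider the worst case over classes of VC dimension at most $V\le n$. If the class is only known to contain the target level set of $\eta$, and $V$ exceeds a constant, the minimax rate is $(V/n)^{1/3}$ for every $m$. If it also contains the neighboring level sets, the rate is $n^{-m/(2m+1)}+(V/n)^{2m/(3m+3)}$, that is, $n^{-2/5}+(V/n)^{4/9}$ for $m=2$. More generally, let the class contain the level sets indexed by a closed set $\Lambda$ that includes the target, and let $V\gtrsim\log(1+\min(|\Lambda|,n))$. The minimax risk is then, up to constants, the error of an optimal numerical differentiation formula. We also treat classes with a root-$n$ Rademacher average, and decision trees.

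**Keywords** Statistical learning · ROC curve · Cost-sensitive classification · Level sets · Minimax lower bounds · Optimal recovery · Numerical differentiation

**Mathematics Subject Classification** Primary 62C20 · Secondary 62H30 · 68Q32 · 65D25

## 1 Introduction

A classifier is usually analyzed through its excess risk. In diagnosis and screening, however, it is reported through two numbers, its false positive rate and its true positive rate. The excess risk controls this pair poorly, because a displacement along the optimal ROC curve changes the risk only to second order.

Clémençon and Vayatis [4, Theorem 16] quantified the effect. They consider a VC class containing the Bayes set for a cost $\omega$, and assume that the class-conditional distribution functions of $\eta(X)=\mathbb P\{Y=+1\mid X\}$ are twice differentiable. The weighted empirical risk minimizer then has excess risk $O(n^{-2/3})$, while the bound on its two error rates is $O(n^{-1/3})$. This slow rate is their reason for preferring constrained to weighted minimization. They do not discuss whether another rule could reach the Bayes operating point faster.

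We show that the answer depends on the level sets of $\eta$ other than the target. Under the hypotheses of [4, Theorem 16], the exponent $1/3$ cannot be improved by any rule, however many derivatives are assumed. If the class also contains the neighboring level sets, as is assumed in [4, Theorem 8], the optimal rate under two derivatives becomes
$$n^{-2/5}+(V/n)^{4/9}.$$
One additional level set never helps, whereas two well-placed ones give the full improvement. If the VC assumption is replaced by the Rademacher condition of [4, Theorem 8], the optimal exponent with all level sets available falls back to $1/3$. These statements concern the worst case over classes of a given complexity, and the bounds match without logarithmic factors. They rest on an equivalence between the statistical problem and that of differentiating a function whose values are known with an accuracy that varies from point to point.

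Existing minimax theory for classification [8, 17, 21], including its cost-sensitive version [13], deals with the excess risk. Lower bounds of that kind do not settle our question, since errors made on the two sides of the boundary may cancel in the error rates. In smooth finite-dimensional models, empirical minimizers have cube-root fluctuations [14], and smoothing can yield the rate $n^{-2/5}$; see Horowitz [10] for linear rules and Hsieh and Turnbull [11] for a scalar marker. Those methods smooth along a given index or marker, whereas our input space has no geometry and $\eta$ need not be continuous. Levy and van der Laan [16] estimate a kernel-smoothed distribution function of a regression function, with a remainder controlled by the sup-norm error of a pilot estimate. Our procedure follows a related idea but needs no estimate of $\eta$. The function that we differentiate is the regression analogue of the excess mass [1, 19]. To our knowledge, the rates above are new for general classes, as are the lower bounds and the description of their dependence on the available level sets.

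Section 2 sets out the problem. Section 3 introduces the differentiation problem and the resulting algorithm. Section 4 contains the main results, and Sect. 5 deals with decision trees. All proofs are in the Appendix.

## 2 The Operating Point of the Bayes Classifier

### 2.1 Notations and Setup

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,+1\}$ with distribution $P$, and put $Z=(1+Y)/2$ and $p=\mathbb EZ$. The law of $X$ is $\mu$, and its conditional laws given $Y=+1$ and $Y=-1$ are $G$ and $H$. We observe $n$ independent copies of $(X,Y)$, with empirical measures $P_n$ and $\mu_n$. The usual measurability conventions for empirical processes are in force.

*Weighted classification* A classifier is identified with the set $C$ on which it predicts $+1$. Its risk at cost $u$ is
$$L_u(C)=2p(1-u)(1-G(C))+2(1-p)uH(C).$$
The minimizer is the level set $C_u^*=\{\eta>u\}$, and $L_u(C)-L_u(C_u^*)=2\mathcal E_u(C)$, where
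$$\mathcal E_u(C)=P\big[(Z-u)(\mathbb I_{C_u^*}-\mathbb I_C)\big]=\int_{C\triangle C_u^*}|\eta-u|\,d\mu .$$
We fix a cost $\omega$ and study the loss
$$D(C)=|H(C)-H(C_\omega^*)|+|G(C)-G(C_\omega^*)| .$$

*The value function* Set
$$T(u)=\max_C P[(Z-u)\mathbb I_C]=\mathbb E(\eta(X)-u)_+,\qquad q=\mu(C_\omega^*).$$
If $\eta(X)$ has a density $f$, then $q=-T'(\omega)$ and $T''=f$. For every set $C$,
$$\begin{aligned}pG(C)&=\omega\mu(C)+T(\omega)-\mathcal E_\omega(C),\\ (1-p)H(C)&=(1-\omega)\mu(C)-T(\omega)+\mathcal E_\omega(C).\end{aligned}\tag{1}$$
A classifier with small excess risk therefore has nearly the right error rates exactly when its mass is close to $-T'(\omega)$.

### 2.2 Assumptions

We fix an interval $W=[a,b]\subset(0,1)$ with $\omega$ in its interior, an integer $m\ge2$, and a constant $L\ge2/(b-a)$. Let $\mathcal R$ be a class of subsets of $\mathcal X$, and let $\Lambda\subset W$ be a closed set containing $\omega$, of cardinality $|\Lambda|\le\infty$.

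- **(S)** The variable $\eta(X)$ has a density $f\le L$. On $W$, this density has $m-1$ continuous derivatives, all bounded by $L$.
- **(LS)** The class $\mathcal R$ contains $C_u^*$ for every $u\in\Lambda$.

The smoothness hypothesis of [4, Theorems 8 and 16] gives (S) with $m=2$, for suitable $W$ and $L$, whenever $\omega$ is interior to the support of $\eta(X)$. Theorem 16 of [4] has $\Lambda=\{\omega\}$, and Theorem 8 of [4] has $\Lambda=W$. Note that (S) implies $\min(p,1-p)\ge1/(2L)$.

Complexity is measured in one of two ways, each of which defines a number $\varepsilon\in[n^{-2/3},1]$.

- **(VC)** The VC dimension of $\mathcal R$ is at most $V$, where $1\le V\le n$. We set $\varepsilon=(V/n)^{2/3}$.
- **(Rad)** With independent random signs $\epsilon_i$, we have $\mathbb E\sup_{R\in\mathcal R}|n^{-1}\sum_i\epsilon_i\mathbb I_R(X_i)|\le An^{-1/2}$. We set $\varepsilon=n^{-1/2}$.

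Throughout, $\sigma=\sqrt\varepsilon$. All constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\omega,W,m,L$ and $A$. In particular, $V$ and $\Lambda$ may vary with $n$.

## 3 Classification by Numerical Differentiation

### 3.1 A Weighted Differentiation Problem

The natural estimate of $T(u)$ is
$$\widehat T(u)=\max_{R\in\mathcal R}P_n[(Z-u)\mathbb I_R],$$
which is computed by weighted empirical risk minimization. Its error consists of an empirical process with Brownian scaling in $u$, and of a remainder of order at most
$$w(u)=\varepsilon+\operatorname{dist}(u,\Lambda)^2 .$$
The first term of $w$ accounts for overfitting, and the second for the possible absence of $C_u^*$ from the class.

A *differentiation formula* is a finite signed measure $\nu$ on $W$. We write $\bar\nu(t)=\nu(W\cap(-\infty,t])$ and $\|g\|_{m+1}=\max_{0\le j\le m+1}\sup_W|g^{(j)}|$.

**Definition 1** (Optimal differentiation error) The error of a formula $\nu$ is
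$$\operatorname{err}(\nu)=\sup_{\|g\|_{m+1}\le1}\Big|g'(\omega)-\int g\,d\nu\Big|+\int w\,d|\nu|+\frac1{\sqrt n}\Big(\bar\nu(b)^2+\int_W\bar\nu^2\Big)^{1/2}.$$
We set $\rho(\Lambda)=\inf_\nu\operatorname{err}(\nu)$.

This quantity has a dual description of the kind familiar in optimal recovery [6, 18]. For a continuous function $g$ on $W$, let
$$N(g)=\inf_{g=g_1+g_2}\Big\{\sup_W\frac{|g_1|}{w}+\sqrt n\Big(g_2(b)^2+\int_W(g_2')^2\Big)^{1/2}\Big\},$$
where $g_2$ is absolutely continuous.

**Proposition 2** *Let $\rho^\circ=\sup\{g'(\omega):\|g\|_{m+1}+N(g)\le1\}$. Then $\rho^\circ\le\rho(\Lambda)\le3\rho^\circ$.*

We now evaluate $\rho(\Lambda)$ in the main cases. Put
$$\rho_*=n^{-m/(2m+1)}+\varepsilon^{m/(m+1)}.$$

**Proposition 3** *We always have $\rho_*\lesssim\rho(\Lambda)\lesssim\sigma$. Moreover:*

(i) *If $|\Lambda|\le2$, then $\rho(\Lambda)\asymp\sigma$.*

(ii) *If $\Lambda$ contains $m+1$ equally spaced points, one of which is $\omega$, with step $h\asymp\rho_*^{1/m}$, then $\rho(\Lambda)\asymp\rho_*$. In particular, $\rho(W)\asymp\rho_*$.*

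(iii) *If $\Lambda=(\omega+\delta\mathbb Z)\cap W$ has at least $m+1$ points, then $\rho(\Lambda)\asymp\rho_*+\min(\sigma,\delta^m)$.*

### 3.2 The Algorithm

The procedure first estimates the mass of the Bayes set, and then looks for a good classifier having that mass. The last step is a penalized form of the mass-constrained classification studied in [3].

> **Input.** A class $\mathcal R$, a formula $\nu$, a penalty $\lambda>0$.
>
> 1. **Optimization.** Compute $\widehat T(u)$ for $u$ in the support of $\nu$.
> 2. **Differentiation.** Set $\widehat q=-\int\widehat T\,d\nu$.
> 3. **Selection.** Choose
> $$\widehat C\in\arg\max_{R\in\mathcal R}\big\{P_n[(Z-\omega)\mathbb I_R]-\lambda|\mu_n(R)-\widehat q\,|\big\}.$$
>
> **Output.** The classifier $\widehat C$.

*Remark 1* (The case of two derivatives) Let $m=2$ and $\Lambda\supset\{\omega-h,\omega,\omega+h\}$ with $h\asymp n^{-1/5}+\varepsilon^{1/3}$. The central difference is then optimal up to a constant. If $\widehat C_u$ is a weighted empirical risk minimizer at cost $u$, then $\widehat T'(u)=-\mu_n(\widehat C_u)$ for almost every $u$. Hence
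$$\widehat q=\frac{\widehat T(\omega-h)-\widehat T(\omega+h)}{2h}=\frac1{2h}\int_{\omega-h}^{\omega+h}\mu_n(\widehat C_u)\,du .$$
Thus $\widehat q$ is the empirical mass of a continuum of overlaid classifiers, in the spirit of [4], although only two of them have to be computed.

## 4 Main Results

### 4.1 Upper and Lower Bounds

**Theorem 4** *Assume* (S), (LS), *and either* (VC) *or* (Rad). *Run the algorithm with any formula $\nu$ and with $\lambda=\varepsilon/\operatorname{err}(\nu)$. Then*
$$\mathbb E\,D(\widehat C)\lesssim\operatorname{err}(\nu)\qquad\text{and}\qquad\mathbb E\,\mathcal E_\omega(\widehat C)\lesssim\varepsilon .$$
*In particular, a suitable formula gives $\mathbb E\,D(\widehat C)\lesssim\rho(\Lambda)$.*

The excess risk bound is the same as for empirical risk minimization. The next result shows that the bound on the error rates is optimal. A *learning rule* may be randomized and may return any measurable set.

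**Theorem 5** *There are positive constants $c,n_0,V_0,A_0$ with the following property. Let $n\ge n_0$, let $\Lambda\subset W$ be any closed set containing $\omega$, and consider one of two cases:*

- (VC), *with $V\ge V_0\log(1+\min(|\Lambda|,n))$;*
- (Rad), *with $A\ge A_0$.*

*Then there exist a class $\mathcal R$ of subsets of a cube and a finite family $\mathcal P$ of distributions with uniform marginal, satisfying* (S), (LS) *and the chosen complexity assumption, such that every learning rule $\widetilde C$ obeys*
$$\max_{P\in\mathcal P}\ \mathbb P\big\{|H(\widetilde C)-H(C_\omega^*)|\ge c\,\rho(\Lambda)\big\}\ge\frac14 .$$
*The same holds with $G$ in place of $H$, and for arbitrary estimators of the numbers $H(C_\omega^*)$ and $G(C_\omega^*)$.*

*Remark 2* (On the examples) Under (VC), the class consists of the decision trees with at most six leaves, in a dimension that depends only on $V$. In both cases, $\eta(X)$ has support $W$ and its density is bounded below there. The class-conditional distribution functions of $\eta(X)$ therefore have $m$ continuous derivatives and positive densities on their support, and the optimal ROC curve has a bounded second derivative. These are the regularity conditions of [4, Theorems 8 and 16].

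### 4.2 Explicit Minimax Rates

Define
$$\mathcal M_n(\Lambda)=\sup_{(\mathcal X,\mathcal R)}\ \inf_{\widetilde C}\ \sup_P\ \mathbb E\,D(\widetilde C),$$
where $\mathcal R$ and $P$ are subject to (S), (LS) and the chosen complexity assumption. Under the conditions of Theorem 5, we have $\mathcal M_n(\Lambda)\asymp\rho(\Lambda)$.

**Corollary 6** *For $n$ larger than a constant, $\mathcal M_n(\Lambda)$ has the following order. The upper left entry requires $V\ge2V_0$, and the second row requires $A\ge A_0$.*

| | $\Lambda$ has one or two points | $\Lambda=W$ | $\Lambda=W$ and $m=2$ |
|---|---|---|---|
| (VC) | $(V/n)^{1/3}$ | $n^{-\frac m{2m+1}}+(V/n)^{\frac{2m}{3m+3}}$ | $n^{-2/5}+(V/n)^{4/9}$ |
| (Rad) | $n^{-1/4}$ | $n^{-\frac m{2m+2}}$ | $n^{-1/3}$ |

*The rates in the first column are attained by weighted empirical risk minimization.*

*Remark 3* (Optimality of the cube root) The upper left entry shows that the exponent in [4, Theorem 16] is optimal under the hypotheses of that theorem. It also identifies the dependence on the dimension as $V^{1/3}$. Smoothness of the law of $\eta(X)$ becomes useful only when the class can represent other level sets.

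*Remark 4* (Two regimes) For $\Lambda=W$, the dimension does not affect the rate as long as $V\lesssim n^{(m-1)/(4m+2)}$, which reads $V\lesssim n^{1/10}$ for $m=2$. In this range, no class is harder than the class of half-lines.

*Remark 5* (Idea of the lower bound) A perturbation $g=g_1+g_2$ of $T$ is realized by two mechanisms. The part $g_2$ shifts local averages of $\eta$ by amounts too small to be detected. The part $g_1$ changes how $\eta$ is spread around those averages, along a coordinate hidden among many others. Near $\Lambda$, the class must describe the hidden coordinate, which limits the spread to order $\sigma$. Elsewhere, the spread may be as large as the distance to $\Lambda$. A spread of size $s$ changes $T$ by about $s^2$, and this produces the weight $w$.

## 5 On Decision Trees

The quantity $\mathcal M_n$ refers to the worst class of a given complexity. We now show that a standard class is a worst one in high dimension, but not in dimension one. Let $\mathcal T_{k,d}$ be the class of subsets of $(0,1)^d$ defined by binary trees with at most $k$ leaves and splits of the form $\{x_j>t\}$. Let $\mathcal M_n(k,d)=\inf_{\widetilde C}\sup_P\mathbb E\,D(\widetilde C)$, where $P$ satisfies (S) and (LS) with $\mathcal R=\mathcal T_{k,d}$ and $\Lambda=W$.

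**Theorem 7** *Suppose that $n$ is larger than a constant, $k\ge6$, $d\ge n^2$ and $k\log d\le n$. Then*
$$\mathcal M_n(k,d)\asymp n^{-\frac m{2m+1}}+\Big(\frac{k\log d}n\Big)^{\frac{2m}{3m+3}} .$$

**Proposition 8** *For $m=2$ and $k\le n$, we have $\mathcal M_n(k,1)\lesssim n^{-2/5}+(k/n)^{1/2}$.*

For example, take $m=2$ and $k\asymp\sqrt n$. The rate is at most $n^{-1/4}$ on the line, and it is $n^{-2/9}(\log n)^{4/9}$ in dimension $n^2$. The gap is polynomial, although the two VC dimensions differ by at most a logarithmic factor.

## 6 Conclusion

In the worst case over classes, and under the conditions of Theorem 5, reaching the operating point of the Bayes rule is as hard as differentiating the value function from the levels that the class can represent. This shows that the cube-root rate of [4] is optimal when a single level set is available, and gives the exact improvement when its neighbors are available as well.

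Several questions are not settled here. Our bounds hold at a fixed cost, and the tuning uses $m$, $\varepsilon$ and $\Lambda$. For a general set $\Lambda$, the lower bound does not cover VC dimensions below the logarithmic threshold of Theorem 5. We also do not know the rate for half-spaces in growing dimension.

## Appendix: Proof Section

*Proof of Proposition 2* For absolutely continuous $g_2$,
$$\int g_2\,d\nu=g_2(b)\bar\nu(b)-\int_Wg_2'\,\bar\nu .\tag{2}$$
By the Cauchy–Schwarz inequality, $|g'(\omega)|\le\operatorname{err}(\nu)(\|g\|_{m+1}+N(g))$ for every $\nu$. Hence $\rho^\circ\le\rho(\Lambda)$.

Conversely, equip $C^{m+1}(W)\times C(W)$ with the seminorm $\|g\|_{m+1}+N(\tilde g)$. On the diagonal, the functional $(g,g)\mapsto g'(\omega)$ has norm $\rho^\circ$. A Hahn–Banach extension provides a linear functional $\nu$ on $C(W)$ such that
$$|g'(\omega)-\nu(g)|\le\rho^\circ\|g\|_{m+1},\qquad|\nu(\tilde g)|\le\rho^\circ N(\tilde g).$$
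Since $N(\tilde g)\le\sup|\tilde g|/w$, the functional $\nu$ is a signed measure with $\int w\,d|\nu|\le\rho^\circ$. Taking $g_1=0$ in the definition of $N$ and using (2), we see that the third term of $\operatorname{err}(\nu)$ is also at most $\rho^\circ$. □

*Proof of Proposition 3* A difference quotient at $\omega$ with step of order $\sigma$ has error $\lesssim\sigma+(n\sigma)^{-1/2}\lesssim\sigma$, because $n\sigma^3\ge1$.

For the general lower bound, fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=0$ and $\psi'(0)=1$. For $h\le1$, let
$$g(t)=h^{m+1}\psi\big((t-\omega)/h\big).\tag{3}$$
Then $\|g\|_{m+1}\lesssim1$ and $g'(\omega)=h^m$. We have $N(g)\lesssim1$ when $h^{m+1}=\varepsilon$ (take $g_2=0$) and when $h^{2m+1}=1/n$ (take $g_1=0$). Proposition 2 gives $\rho(\Lambda)\gtrsim\rho_*$.

(i) Write $\Lambda=\{\omega,\omega+\delta\}$, allowing $\delta=0$. If $|\delta|\le\sigma$, take $g(t)=\sigma(t-\omega)$. Otherwise, take $g(t)=\sigma(t-\omega)(\omega+\delta-t)/\delta$. In both cases $g'(\omega)=\sigma$ and $\|g\|_{m+1}\lesssim1$. With $r=\operatorname{dist}(t,\Lambda)$, we also have $|g(t)|\le\sigma^2+\sigma r+r^2\lesssim w(t)$. Proposition 2 applies.

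(ii) Take $m+1$ equally spaced nodes of $\Lambda$ with step $h$, one of which is $\omega$, and differentiate the interpolating polynomial at $\omega$. The weights of this formula are $O(1/h)$ and sum to zero. It is exact for polynomials of degree $m$, so Taylor's formula gives
$$\operatorname{err}(\nu)\lesssim h^m+\varepsilon/h+(nh)^{-1/2}.\tag{4}$$
For $h\asymp\rho_*^{1/m}$, this is of order $\rho_*$. When $\Lambda=W$, take $h=h_*:=c\rho_*^{1/m}$, with $c$ small enough for the nodes to lie in $W$.

(iii) If $\delta\le h_*$, apply (4) with a multiple of $\delta$ in $[h_*/2,h_*]$. Otherwise, apply it with $h=\delta$. Together with $\rho(\Lambda)\lesssim\sigma$, this proves the upper bound. For the lower bound, use $g(t)=\min(\sigma,\delta^m)\,\delta\sin(\pi(t-\omega)/\delta)$. It satisfies $\|g\|_{m+1}\lesssim1$ and $|g|\le\pi\sigma\operatorname{dist}(\cdot,\Lambda)\lesssim w$. □

The proof of Theorem 4 uses two lemmas. Let $\mathcal R^+$ be the union of $\mathcal R$ and the chain of all level sets of $\eta$. Put $e_{R,u}=\mathbb I_R-\mathbb I_{C_u^*}$ and
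$$\Gamma_u=\sup_{R\in\mathcal R^+}\Big\{|(P_n-P)(Ze_{R,u})|+|(P_n-P)e_{R,u}|-\tfrac12\mathcal E_u(R)\Big\}\ge0 .$$
For every $R\in\mathcal R^+$,
$$-\Gamma_u-\tfrac32\mathcal E_u(R)\le P_n[(Z-u)e_{R,u}]\le\Gamma_u-\tfrac12\mathcal E_u(R).\tag{5}$$
The first lemma is a localization bound of a known type; see [7, 17], and [8] for excess risk bounds without logarithms. We prove the version that we need.

**Lemma 9** *Under* (S) *and either complexity assumption, $\sup_{u\in W}\mathbb E\,\Gamma_u\lesssim\varepsilon$.*

*Proof* Under (Rad), drop the negative term and apply symmetrization and contraction. A chain of sets has Rademacher average $O(n^{-1/2})$, so the claim follows.

Assume (VC). Then $\mathcal R^+$ has VC dimension at most $V+2$, and $V/n=\sigma^3$. We use the following maximal inequality [2, Corollary 5.1]. Suppose that a class $\mathcal F$ has an envelope $\Phi\le1$, and that for all $Q$ and $0<t\le1$ it can be covered by $(B/t)^v$ balls of radius $t\|\Phi\|_{L_2(Q)}$ in $L_2(Q)$, where $B\ge e$ and $v\ge1$. If $\sup_{\varphi\in\mathcal F}P\varphi^2\le s^2\le P\Phi^2$, then
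$$\mathbb E\sup_{\varphi\in\mathcal F}|(P_n-P)\varphi|\lesssim\sqrt{\frac{vs^2\ell_0}n}+\frac{v\ell_0}n,\qquad\ell_0=\log\frac{B\|\Phi\|_{L_2(P)}}s .$$
By the Hoffmann-Jørgensen inequality [15, Theorem 6.20], the $L_3$ norm of this supremum is at most a constant times the sum of its mean and $1/n$.

For a set $E\subset\mathcal X$, let $U(E,\beta)$ be the supremum of
$$|(P_n-P)(Ze_{R,u}\mathbb I_E)|+|(P_n-P)(e_{R,u}\mathbb I_E)|$$
over those $R\in\mathcal R^+$ with $\mu((R\triangle C_u^*)\cap E)\le\beta$. Haussler's bound [9], applied to $Q(\cdot\mid E)$, gives the covering condition with $\Phi=\mathbb I_E$, $v=2(V+2)$ and an absolute constant $B$. Taking $s^2=\min(\beta,\mu(E))$, we obtain
$$\|U(E,\beta)\|_3\lesssim\sqrt{\sigma^3\beta\ell}+\sigma^3\ell,\qquad\ell=\log\big(e+\mu(E)/\beta\big).\tag{6}$$

Let $E_0=\{|\eta-u|\le\sigma\}$. For $j\ge1$ with $2^{j-1}\sigma<1$, let $E_j=\{2^{j-1}\sigma<|\eta-u|\le2^j\sigma\}$. Then $\mu(E_j)\le2^{j+1}L\sigma$. For $j\ge1$ and $l\ge0$, put $\beta_{j,l}=2^l4^{-j}\sigma$ and $U_{j,l}=U(E_j,\beta_{j,l})$. By (6),
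$$\|U(E_0,2L\sigma)\|_3\lesssim\sigma^2,\qquad\|U_{j,l}\|_3\lesssim j\,2^{l/2-j}\sigma^2 .$$
If $\beta_{j,l-1}<\mu((R\triangle C_u^*)\cap E_j)\le\beta_{j,l}$, then $E_j$ contributes at least $x_{j,l}=2^{l-j-3}\sigma^2$ to $\mathcal E_u(R)/2$. Therefore
$$\Gamma_u\le U(E_0,2L\sigma)+\sum_{j\ge1}\Big(U_{j,0}+\sum_{l\ge1}(U_{j,l}-x_{j,l})_+\Big).$$
Finally,
$$\mathbb E(U_{j,l}-x_{j,l})_+\le\mathbb EU_{j,l}^3/x_{j,l}^2\lesssim j^32^{-j-l/2}\sigma^2,$$
and these bounds sum to $O(\sigma^2)$. □

**Lemma 10** (Selection) *Under the assumptions of Theorem 4, let $r\gtrsim\varepsilon+n^{-1/2}$, and let $\widehat q$ be any statistic with $\mathbb E|\widehat q-q|\lesssim r$. Then the Selection step with $\lambda=\varepsilon/r$ gives $\mathbb E\,D(\widehat C)\lesssim r$ and $\mathbb E\,\mathcal E_\omega(\widehat C)\lesssim\varepsilon$.*

*Proof* Comparing $\widehat C$ with $C_\omega^*\in\mathcal R$ and using (5), we get
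$$\tfrac12\mathcal E_\omega(\widehat C)+\lambda|\mu_n(\widehat C)-\widehat q\,|\le\Gamma_\omega+\lambda|\mu_n(C_\omega^*)-\widehat q\,| .$$
The right side has expectation $O(\varepsilon)$. Hence $\mathbb E\,\mathcal E_\omega(\widehat C)\lesssim\varepsilon$ and $\mathbb E|\mu_n(\widehat C)-\mu_n(C_\omega^*)|\lesssim r$. By the definition of $\Gamma_\omega$,
$$|\mu(\widehat C)-q|\le|\mu_n(\widehat C)-\mu_n(C_\omega^*)|+\Gamma_\omega+\tfrac12\mathcal E_\omega(\widehat C).$$
The conclusion follows from (1). □

*Proof of Theorem 4* Let $\widetilde T(u)=P_n[(Z-u)\mathbb I_{C_u^*}]$. The upper bound in (5) gives $\widehat T(u)-\widetilde T(u)\le\Gamma_u$. If $v$ is a point of $\Lambda$ nearest to $u$, then $C_v^*\in\mathcal R$ and $\mathcal E_u(C_v^*)\le L(u-v)^2/2$. The lower bound in (5) thus gives $\widehat T(u)-\widetilde T(u)\ge-\Gamma_u-L(u-v)^2$. By Lemma 9,
$$\mathbb E\Big|\int(\widehat T-\widetilde T)\,d\nu\Big|\lesssim\int w\,d|\nu| .$$
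Next, $\int(\widetilde T-T)\,d\nu=(P_n-P)\xi$, where almost surely
$$\xi=\int(Z-u)\mathbb I\{\eta(X)>u\}\,d\nu(u)=(Z-\eta(X))\,\bar\nu(\eta(X))+\int_0^{\eta(X)}\bar\nu(t)\,dt .$$
Since $f\le L$, we have $P\xi^2\lesssim\int_0^1\bar\nu^2\le\bar\nu(b)^2+\int_W\bar\nu^2$. Lastly, $\|T\|_{m+1}\le L$ by (S), so $|T'(\omega)-\int T\,d\nu|$ is at most $L$ times the first term of $\operatorname{err}(\nu)$.

These three bounds give $\mathbb E|\widehat q-q|\lesssim\operatorname{err}(\nu)$. By Proposition 3, $\operatorname{err}(\nu)\gtrsim\rho_*\ge\varepsilon+n^{-1/2}$, so Lemma 10 applies. □

We turn to the lower bounds. On $l$ points, the class $\mathcal T_{k,d}$ has at most $(8d(l+1))^k$ traces, as one sees by counting tree shapes, leaf labels and splits. Its VC dimension is therefore $O(k\log(2kd))$. Fix an absolute constant $C_1\ge1$ such that $\mathcal T_{6,d}$ has VC dimension at most $C_1\log d$ for all $d\ge2$.

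**Lemma 11** (Construction) *Let $n$ and $d$ be larger than suitable constants, let $k\ge6$, and let $\varepsilon=\sigma^2\in[n^{-2/3},1]$. Suppose that*
$$n\sigma^3\le C_1k\log d,\qquad k\min(|\Lambda|,1/\sigma)\le\sqrt d .\tag{7}$$
*Then there is a finite family of distributions with uniform marginal on $(0,1)^d$, satisfying* (S) *and* (LS) *with $\mathcal R=\mathcal T_{k,d}$, for which the lower bounds of Theorem 5 hold.*

The proof uses a Whitney-type partition of unity [20, Chap. VI] and the second moment method for mixtures [12]. Hiding fine structure from the sample is a classical device for showing that the Bayes risk is hard to estimate [5, Chap. 8].

*Proof* *Step 1: the perturbation.* By Proposition 2, there is a function $g$ with $\|g\|_{m+1}+N(g)\le1$ and $g'(\omega)\ge\rho(\Lambda)/4$. Take a nearly optimal decomposition $g=g_1+g_2$. Subtract from each of the three functions its value at $\omega$; this is harmless for $g_1$ because $w(\omega)=\varepsilon\le w$. Then multiply all three by a fixed smooth cutoff that equals $1$ near $\omega$ and $0$ near $a$ and $b$. Keeping the same names, we have
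$$g(\omega)=0,\quad g'(\omega)\ge\frac{\rho(\Lambda)}4,\quad\|g\|_{m+1}\lesssim1,\quad|g_1|\lesssim w,\quad\int_W(g_2')^2\lesssim\frac1n .\tag{8}$$

*Step 2: a partition of $W$.* Let $\kappa\in(0,b-a]$ be a small constant, to be chosen in Step 5, and put
$$s(t)=\kappa\sigma+\operatorname{dist}(t,\Lambda).$$
This function is $1$-Lipschitz and satisfies $w\lesssim s^2$, $ns^3\gtrsim1$ and $\int_Wdt/s\ge1/2$. Fix $\vartheta\le1/10$ so small that the cutoff vanishes within $4\vartheta$ of $a$ and $b$. Choose $a=t_0<\dots<t_J=b$ such that each integral $\int_{t_{i-1}}^{t_i}dt/s$ lies in $[\vartheta/2,\vartheta]$. Then $J\lesssim1/\sigma$.

For $1\le i\le J-1$, set $I_i=[t_{i-1},t_{i+1}]$ and $s_i=s(t_i)$. Since $|(\log s)'|\le1/s$, the function $s$ varies on $I_i$ by a factor of at most $e^{2\vartheta}$. Hence both subintervals of $I_i$ have length $\asymp s_i$, and $|I_i|\le\min_{I_i}s$. Also $|I_i|\le4\vartheta$, so $g$ and $g_2$ vanish on $I_1$ and $I_{J-1}$.

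Call $i$ *fine* if $I_i$ meets $\Lambda$. There are at most $\min(3|\Lambda|,J)$ fine indices, and each of them has $|I_i|\le\kappa\sigma$.

*Step 3: splitting the perturbation.* For $2\le i\le J-1$, let $\zeta_i$ be a rescaled copy of a fixed smooth step, equal to $0$ to the left of $t_{i-1}$ and to $1$ to the right of $t_i$. Let $\zeta_1=1$ and $\zeta_J=0$. Put $y_i=g_2(t_i)$, so that $y_0=y_1=y_{J-1}=0$, and define
$$\gamma_i=(\zeta_i-\zeta_{i+1})(g-y_i)+(y_i-y_{i-1})\zeta_i,\qquad1\le i\le J-1 .$$
Summation by parts gives $\sum_i\gamma_i=g$. The function $\gamma_i$ equals $0$ near $a$ and $y_i-y_{i-1}$ near $b$, and $\gamma_i''$ is supported in $I_i$. Thus
$$\int\gamma_i''(t)\,dt=0,\qquad\int t\,\gamma_i''(t)\,dt=-(y_i-y_{i-1}).\tag{9}$$
By (8), the oscillation of $g_2$ on $I_i$ is $\lesssim\sqrt{s_i/n}\lesssim s_i^2$. It follows that $|y_i-y_{i-1}|\lesssim s_i^2$, and that $|g-y_i|\lesssim s_i^2$ on $I_i$. Moreover,
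$$\sup_{I_i}|g'|\le\frac2{|I_i|}\sup_{I_i}|g-y_i|+|I_i|\sup_{I_i}|g''|\lesssim s_i .$$
The first and second derivatives of $\zeta_i$ and $\zeta_{i+1}$ are $O(s_i^{-1})$ and $O(s_i^{-2})$. We conclude that $|\gamma_i''|\lesssim1$, uniformly in $i$.

*Step 4: the distributions.* Almost every point of $W$ lies in one or two of the intervals $I_i$. Share the uniform density $1/(b-a)$ equally among the intervals covering the point. This defines functions $\varphi_i$ supported in $I_i$, with $1/2\le\varphi_i\le1/(b-a)$ almost everywhere on $I_i$. Let $p_i=\int\varphi_i$.

Fix a small constant $c_0>0$. For $\theta\in\{0,1\}$, Step 3 shows that $(\varphi_i+\theta c_0\gamma_i'')/p_i$ is a positive probability density on $I_i$. Let $Q_{i,\theta}$ be its quantile function, which is an increasing bijection from $(0,1)$ onto $(t_{i-1},t_{i+1})$. Let $\bar\eta_{i,\theta}$ be its mean.

Let $X=(x_0,\dots,x_{d-1})$ be uniform on the cube. Cut the range of $x_0$ into consecutive intervals of lengths $p_1,\dots,p_{J-1}$, open on the left. These define *blocks* $B_i$ of the cube. Cut each block in the same way into $K=\lfloor(k-2)/4\rfloor\ge k/9$ equal *cells*. To each cell we attach a *hidden variable* $\chi(x)$, which is uniform on $(0,1)$ and independent of $x_0$:

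- If $i$ is fine, then $\chi$ is one of the $M_i=d-2$ coordinates $x_1,\dots,x_{d-2}$.
- Otherwise, $\chi$ is one of $M_i$ independent uniform variables built from disjoint sets of binary digits of $x_{d-1}$. Here $M_i$ is finite but as large as we please.

On a cell of $B_i$, set $\eta(x)=Q_{i,\theta}(\chi(x))$. Let $\mathcal P_\theta$ be the family obtained from all choices of hidden variables, and let $\mathcal P=\mathcal P_0\cup\mathcal P_1$.

For every member of $\mathcal P_\theta$, the density of $\eta(X)$ is
$$f_\theta=\frac1{b-a}+\theta c_0g''\quad\text{on }W .$$
For small $c_0$, it satisfies (S) and is bounded below. The value function is $T_\theta=T_0+\theta c_0g$, and $p$ does not depend on $\theta$. By (1) and (8), the values of $(1-p)H(C_\omega^*)$ under the two hypotheses differ by $(1-\omega)c_0g'(\omega)$. Those of $pG(C_\omega^*)$ differ by $\omega c_0g'(\omega)$. Both gaps are $\gtrsim\rho(\Lambda)$.

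To check (LS), let $u\in\Lambda$. The set $C_u^*$ contains the blocks with $t_{i-1}\ge u$ and is disjoint from those with $t_{i+1}\le u$. At most two blocks remain, and they are fine. On each of their cells, $C_u^*$ is given by a single split $\{x_j>t\}$. Hence $C_u^*$ is a tree with at most $4K+2\le k$ leaves.

*Step 5: the hypotheses cannot be distinguished.* We work with $2n$ observations. Let $\mathbb M_\theta$ be their law when the hidden variables are chosen uniformly and independently across cells. Let $\bar P_\theta$ have uniform marginal and regression function $\bar\eta=\bar\eta_{i,\theta}$ on $B_i$.

Consider two members of $\mathcal P_\theta$, with regression functions $\eta$ and $\tilde\eta$. The inner product in $L_2(\bar P_\theta)$ of their likelihood ratios is
$$1+\int\frac{(\eta-\bar\eta)(\tilde\eta-\bar\eta)}{\bar\eta(1-\bar\eta)}\,d\mu .$$
A cell of $B_i$ contributes zero to the integral if its two hidden variables differ, since the two factors are then independent and centered. Otherwise it contributes at most $C_2|I_i|^3/K$, where $C_2$ depends only on $W$. For independent choices, the latter case has probability $1/M_i$, independently across cells. Raising the inner product to the power $2n$ and averaging, we find
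$$\int\Big(\frac{d\mathbb M_\theta}{d\bar P_\theta^{\otimes2n}}\Big)^2d\bar P_\theta^{\otimes2n}\le\exp\Big(\sum_i\frac K{M_i}\exp\frac{2C_2n|I_i|^3}K\Big).$$
For fine $i$, the inner exponent is at most $18C_1C_2\kappa^3\log d$ by (7). Choose $\kappa$ so that this is at most $(\log d)/4$. By the second condition in (7), the fine indices then contribute $O(d^{-1/4})$ to the sum. The contribution of the other indices is made arbitrarily small by increasing their $M_i$. For $d$ larger than a constant, the total variation distance between $\mathbb M_\theta$ and $\bar P_\theta^{\otimes2n}$ is therefore at most $1/12$.

By (9), $\bar\eta_{i,1}-\bar\eta_{i,0}=-c_0(y_i-y_{i-1})/p_i$. Using $p_i\ge(t_i-t_{i-1})/2$, the Cauchy–Schwarz inequality and (8), we get
$$\mathrm{KL}\big(\bar P_1^{\otimes2n},\bar P_0^{\otimes2n}\big)\lesssim nc_0^2\sum_i\frac{(y_i-y_{i-1})^2}{p_i}\lesssim nc_0^2\int_W(g_2')^2\lesssim c_0^2 .$$
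For small $c_0$, Pinsker's inequality bounds the corresponding total variation distance by $1/12$. Hence $\mathbb M_0$ and $\mathbb M_1$ are at distance at most $1/4$, and the two error probabilities of any test between them sum to at least $3/4$.

*Step 6: reduction to testing.* Choose $c$ so that the gaps in Step 4 exceed $4c\rho(\Lambda)$. Suppose that a rule $\widetilde C$, based on $n$ observations, satisfies $|H(\widetilde C)-H(C_\omega^*)|<c\rho(\Lambda)$ with probability greater than $3/4$ under every member of $\mathcal P$. Consider the statistic
$$\frac1n\sum_{j=n+1}^{2n}(1-Z_j)\mathbb I_{\widetilde C}(X_j).$$
Since $n\rho(\Lambda)^2\gtrsim n^{1/(2m+1)}$, Chebyshev's inequality shows that it lies within $c\rho(\Lambda)$ of $(1-p)H(\widetilde C)$ with probability at least $15/16$ for large $n$. Choosing the nearer of the two possible values of $(1-p)H(C_\omega^*)$ gives a test whose error probabilities sum to at most $5/8$. This contradicts Step 5.

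The argument for $G$ is identical. For an estimator of $H(C_\omega^*)$ or $G(C_\omega^*)$, the test is obtained directly, because $p$ is the same throughout $\mathcal P$. □

*Proof of Theorem 5* Under (VC), take $k=6$, $d=\lfloor e^{V/C_1}\rfloor$ and $\mathcal R=\mathcal T_{6,d}$, which has VC dimension at most $V$. If $V_0$ is large enough, then $d$ exceeds any prescribed constant, $n\sigma^3=V\le2C_1\log d$, and $\sqrt d\ge6\min(|\Lambda|,n)$. As $1/\sigma\le n$, condition (7) holds and Lemma 11 applies.

Under (Rad), we have $\sigma=n^{-1/4}$. Take $k=6$ and $d=\lceil\exp(n^{1/4})\rceil$, so that (7) holds for large $n$. Let $\mathcal R$ consist of the level sets $C_u^*$, $u\in\Lambda$, of the members of $\mathcal P$. Each of these is a disjoint union of a set $\{x_0>y\}$ and at most two sets $B_i\cap\{x_j>t\}$ with $i$ fine.

Let $n_i$ be the number of sample points in $B_i$. Given the sample and the pair $(i,j)$, the supremum over $t$ of the absolute Rademacher sum is the maximum modulus of a simple random walk of length $n_i$. It is sub-Gaussian with variance factor $O(n_i)$. Fine blocks have mass $O(\sigma)$, so
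$$\mathbb E\max_{i\text{ fine}}n_i\lesssim n\sigma+\log J\lesssim n^{3/4}.$$
The Rademacher average of $\mathcal R$ is therefore at most a constant times
$$n^{-1/2}+n^{-1}\sqrt{n^{3/4}\log(Jd)}\lesssim n^{-1/2}.$$
The resulting constant does not involve $A$, and we take it as $A_0$. □

*Proof of Corollary 6* Theorems 4 and 5 and Proposition 3 give all the entries, except for the lower bound under (VC) when $\Lambda=W$ and $V<V_0\log(1+n)$. In that case $\rho_*\asymp n^{-m/(2m+1)}$, because $m\ge2$.

Take $g$ as in (3) with $h=n^{-1/(2m+1)}$. Let $X$ be uniform on $(0,1)$, and let $\eta_\theta$ be the quantile function of the density $1/(b-a)+\theta c_0g''$ on $W$. All level sets are half-lines, which form a class of VC dimension one. The functions $\eta_0$ and $\eta_1$ differ by $O(c_0h^m)$ on a set of measure $O(h)$ and agree elsewhere. The Kullback–Leibler divergence for $2n$ observations is thus $O(c_0^2)$. By (1), the Bayes error rates differ by an amount of order $h^m$. Step 6 above gives the lower bound.

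For the last assertion, (5) shows that the empirical risk minimizer satisfies $\mathcal E_\omega(\widehat C_\omega)\le2\Gamma_\omega$. For every set $C$,
$$D(C)\lesssim\mu(C\triangle C_\omega^*)\le2L\sigma+\mathcal E_\omega(C)/\sigma .$$
Lemma 9 yields $\mathbb E\,D(\widehat C_\omega)\lesssim\sigma$. □

*Proof of Theorem 7* Since $k\le d$, the VC dimension of $\mathcal T_{k,d}$ is $O(k\log d)$. The upper bound follows from Theorem 4 and Proposition 3, and it is trivial if this dimension exceeds $n$. For the lower bound, let $\sigma^3=k\log d/n$. Then $k/\sigma\le k^{2/3}n^{1/3}\le n\le\sqrt d$, so (7) holds. Apply Lemma 11 with $\Lambda=W$. □

*Proof of Proposition 8* Let $l=\lfloor\min(n^{2/5},\sqrt{n/k})\rfloor$. Sort the $X_i$ and form $\lfloor n/l\rfloor$ groups of $l$ consecutive observations. Let $\widehat q$ be $l/n$ times the number of groups with more than $l\omega$ positive labels.

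Put $j=\lfloor l\omega\rfloor+1$, let $B$ have the $\mathrm{Beta}(j,l+1-j)$ distribution, and define
$$\pi(t)=\mathbb P\{\mathrm{Bin}(l,t)>l\omega\}=\mathbb P\{B\le t\}.$$
Both $|\mathbb EB-\omega|$ and $\mathbb E(B-\omega)^2$ are $O(1/l)$. By (S),
$$\mathbb P\{\eta(X)>t\}=q-f(\omega)(t-\omega)+O((t-\omega)^2)\quad\text{on }[0,1].$$
Evaluating at $t=B$ gives $\mathbb E\,\pi(\eta(X))=q+O(1/l)$. We also have
$$\mathbb E[\pi(1-\pi)](\eta(X))\le L\int_0^1\pi(1-\pi)\le L\,\mathbb E|B-\omega|\lesssim l^{-1/2}.$$

Condition on the $X_i$. By monotone coupling, the probability that a group is counted lies between the smallest and largest values of $\pi(\eta(X_i))$ in that group. For each $u\in W$, at most $k$ groups meet both $C_u^*$ and its complement. Integrating over $u$ with respect to the law of $B$, we see that the oscillations of $\pi\circ\eta$ within the groups sum to at most
$$k+\frac nl\,\mathbb P\{B\notin W\}\lesssim k+\frac n{l^2}.$$
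Thus the conditional mean of $\widehat q$ is within $O(lk/n+1/l)$ of $\mu_n(\pi\circ\eta)$; this also covers the fewer than $l$ unused observations. The same comparison shows that the expected conditional variance of $\widehat q$ is $O\big((l/n)(l^{-1/2}+lk/n)\big)$. Altogether,
$$\mathbb E|\widehat q-q|\lesssim\frac1l+\frac{lk}n+\frac{l^{1/4}}{\sqrt n}\lesssim n^{-2/5}+\sqrt{\frac kn}.$$
The class $\mathcal T_{k,1}$ has VC dimension at most $k$. Lemma 10 with $\varepsilon=(k/n)^{2/3}$ completes the proof. □
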